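\documentclass[12pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Rendezvous on the Line with Different Speeds and a Marker: a Short Proof without Computer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we solve by hand the asymmetric Rendezvous game on the line in which the initial distance is known, the two speeds are bounded by $1$ and $v\le 1$, and one player may drop a marker at a time of his choice. Leone and Cohen obtained the value of this game on certain intervals of speeds by solving large families of linear programs on a computer. We prove their two theorems, for a marker held by the slow player and by the fast player, from a few triangle inequalities. The proof covers every $v\in[0,1]$. It also shows that further markers in the hands of the same player do not lower the value.
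\end{abstract}

\section{Introduction}
In this article we return to the asymmetric Rendezvous problem of Alpern and Gal \cite{AG95}. Two players stand on a line at a known distance $D$. Each faces a random direction and neither knows on which side the other is. They agree on two paths in advance and want to minimize the expected time until they meet. With unit speeds the value is $13D/8$. Alpern and Beck \cite{AB99} showed that the problem is equivalent to a search on two lines by two searchers whose speeds add up to one. Unequal speeds are treated in Chapter 17.1 of \cite{AG03}. There the slow player begins by waiting if the ratio of the speeds is below $(\sqrt5-1)/2$.

Baston and Gal \cite{BG01} let the players leave marks at their starting points, which lowers the value for unit speeds to $3D/2$. Leone and Alpern \cite{LA18} let the players choose the dropping times. By an algorithmic method they found that the value is again $3D/2$ with a single marker, dropped at time $D/4$. In a companion paper \cite{LA16} they study a game that ends as soon as the dropped object is found.

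Leone and Cohen \cite{LC} combine one marker with speeds $1$ and $v\le1$. They reduce the strategies to piecewise linear ones and write a linear program for each choice of the directions, of the order of the meetings and of the intervals in which the marker is found. These programs are solved by computer at $1001$ values of $v$, and the gap between the best and the second best solution is used to pass from this mesh to intervals. This gives the value for $v\in[0.017,1]$ if the slow player has the marker, and for $v\in[0.001,0.618]\cup[0.619,0.805]\cup[0.807,0.966]$ if the fast player has it. We know of no other proof of these two theorems.

\section{Our contributions}
We give a self-contained proof of both theorems of \cite{LC}, for all $v\in[0,1]$. The optimal strategies and the formulas for the values are those of \cite{LC} and, when the marker is not used, of \cite{AG03}. What is new is the proof of optimality.

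The idea is to summarize each of the four initial configurations by a \emph{virtual distance}. Once the player without the marker has found it, or has met his partner, he is indistinguishable from someone who has run straight in from the start, and we record the distance from which this runner would have left. Triangle inequalities bound the meeting times in terms of the virtual distances and show that these distances cannot all be small. They hold for arbitrary paths, so no reduction to piecewise linear strategies is needed. Adding them up takes two cases when the marker is with the slow player, and six cases of a few lines each when it is with the fast player.

The only property of a marker that we use is that it lies at a point its holder has visited. Hence the values do not change if the holder has any finite number of markers, or if the finder may react in any way he likes.

\section{Problem formulation}\label{sec:form}
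The values are proportional to $D$, so we take $D=1$. Player I is the one who holds the marker; in the game without marker he is the fast player. We multiply all times by $1+v$. The speed bounds $a$ of player I and $b$ of player II then satisfy $a+b=1$, and we put
\[
e=a-b,\qquad\text{so that}\qquad 2a=1+e,\quad 2b=1-e .
\]
Thus $e=-\frac{1-v}{1+v}\le0$ if player I is slow and $e=\frac{1-v}{1+v}\ge 0$ if he is fast.

A strategy pair consists of a dropping time and two paths $f,g$ with $f(0)=g(0)=0$ and Lipschitz constants $a,b$. Following \cite{AG95}, player I is at $f(t)$ and player II is represented by four \emph{agents} at $\pm1\pm g(t)$. An agent who finds the marker abandons $g$. In \cite{LC}, and in the strategies below, he runs on at full speed in the direction in which he arrived. In the lower bounds he may do anything. Let $t_1\le t_2\le t_3\le t_4$ be the times at which player I meets the agents, which we may assume finite, and let
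\[
S=t_1+t_2+t_3+t_4 .
\]
We write $R$ for the infimum of $S/(1+v)$. This is the quantity given by the formulas of \cite{LC}. The least expected meeting time, in the original unit, is $R/4$.

The \emph{height} of a point, seen from an agent, is its coordinate if the agent starts at $+1$ and minus its coordinate if he starts at $-1$. On each side one agent has height $1+g(t)$ and the other has height $1-g(t)$. We say that these two kinds of agents have opposite \emph{signs}. Every agent stays higher than player I until they meet.

Agent $X$ is \emph{alerted} at the first time $s_X$ at which he meets player I or finds a marker. (The game of \cite{LA16} would end at this time.) Let $p_X$ be his height at that moment. Player I was at the same point at a time $u_X\le s_X$: we take $u_X=s_X$ in the case of a meeting and the dropping time otherwise.

For lower bounds we may assume that the height of an alerted agent decreases at the full rate $b$, since this can only advance his meeting time $t_X$. Put
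\[
w_X=p_X+bs_X,\qquad c_X=2-p_X+bs_X .
\]
From time $s_X$ on, $X$ has height $w_X-bt$, so $w_X$ is his virtual distance. The number $c_X$ is what the alert of $X$ costs the agents of the other sign. Indeed, such an agent $Y$, if not alerted earlier, has height $2-p_X$ at time $s_X$, and his height plus $bt$ never decreases. Hence
\begin{equation}\label{eq:cost}
w_Y\ge c_X\qquad\text{if $X,Y$ have opposite signs and $s_X\le s_Y$.}
\end{equation}

\begin{proposition}\label{prop:basic}
Every agent $X$ satisfies
\begin{equation}\label{eq:one}
1\le w_X\le s_X\le t_X,\qquad c_X\ge 2-es_X,\qquad c_X=w_X+2-2p_X .
\end{equation}
Let $X$ and $Y$ start on opposite sides. If $t_X\le t_Y$, then
\begin{equation}\label{eq:cross}
t_Y\ge w_X+w_Y+et_X ,
\end{equation}
with equality if player I runs towards $Y$ at full speed between the two meetings. If $u_Y\le u_X$, then for every $t\in[u_X,s_X]$
\begin{equation}\label{eq:visit}
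p_X+2p_Y\le at,\qquad c_X\ge 2+2p_Y-et,\qquad c_X+c_Y\ge5-et .
\end{equation}
\end{proposition}
\begin{proof}
The speed bounds give $1-bs_X\le p_X\le as_X$, and \eqref{eq:one} follows. Inequality \eqref{eq:cross} is a rearrangement of
\[
(w_X-bt_X)+(w_Y-bt_Y)\le a(t_Y-t_X),
\]
which says that player I can get from one meeting point to the other. For \eqref{eq:visit}, add $p_Y\le au_Y$ and $p_X+p_Y\le a(u_X-u_Y)$ to obtain the first inequality. The second follows from $c_X\ge2-p_X+bt$, and the third from $c_Y\ge3-2p_Y$.
\end{proof}

On each side we call the agent who is alerted first the \emph{leader} and the other one the \emph{follower}, breaking ties arbitrarily. The leaders are denoted $A,B$, in either order, and their followers $A',B'$.

\begin{proposition}\label{prop:lead}
We have $p_A\le1$, $t_A\le t_{A'}$ and $w_A\le c_A\le w_{A'}$, and likewise for $B$. Moreover, at least one of the following holds:
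\begin{itemize}
\item[$(\alpha)$] both followers have virtual distance at least $c_B$;
\item[$(\beta)$] $w_B\ge c_X$ for some $X\in\{A,A'\}$ with $s_X\le s_B$.
\end{itemize}
\end{proposition}
\begin{proof}
If $p_A>1$, then player I was at height $1$ strictly before time $s_A$. One of the heights $1\pm g$ was then at most $1$, so $A$ or $A'$ was met before time $s_A$, which is impossible. Thus $p_A\le1$, that is, $w_A\le c_A$. By \eqref{eq:cost}, $c_A\le w_{A'}$. So from time $s_{A'}$ on, $A'$ is at least as high as $A$, and $t_A\le t_{A'}$.

Let $X\in\{A,A'\}$ have the sign opposite to that of $B$, and apply \eqref{eq:cost}. If $s_X\le s_B$ we get $(\beta)$. Otherwise $w_{A'}\ge w_X\ge c_B$, which together with $w_{B'}\ge c_B$ is $(\alpha)$.
\end{proof}

One elementary minimization will be used twice. The lines $8-2t$ and $5-et$ cross at
\[
\theta=\frac{3}{2-e}=\frac{3}{a+3b}.
\]
If $e\le\lambda\le2$, then for all $t$
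\begin{equation}\label{eq:min}
\lambda t+\max(8-2t,\,5-et)\ \ge\ 5+(\lambda-e)\theta ,
\end{equation}
because the left side is nonincreasing for $t\le\theta$ and nondecreasing for $t\ge\theta$.

\section{The problem without marker}\label{sec:none}
We recall the two strategies of \cite{AG03} in our notation. Let $e\ge0$ and $r\in\{1,1/a\}$, and put $\gamma=2-er$.

Player I runs to the right. Until time $r$, the function $g$ increases at rate $b$ if $r=1$, and stays at $0$ if $r=1/a$. In both cases agent $1-g$ is met at time $r$. From then on $g$ has slope $-b,+b,-b$, changing at each meeting. Agent $1+g$, at distance $2-2ar$, is met at time $\gamma$. Player I now turns left for good. Agent $-1+g$, at distance $2$, is met at time $\gamma+2$ at the point $-aer$. The last agent is then at $-2+aer$ and is met at time $\gamma+4-2aer$. The four times add up to
\begin{equation}\label{eq:U}
U(r)=12+(1-4e-e^2)\,r .
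\end{equation}
In the original unit of time,
\begin{equation}\label{eq:none}
\frac{U(1/a)}{1+v}=\frac{4v^2+16v+8}{(1+v)^2}=:R_{\rm wait},\qquad
\frac{U(1)}{1+v}=\frac{16v^2+28v+8}{(1+v)^3}=:R_{\rm move}.
\end{equation}
That the better of the two is optimal without marker will come out of Section \ref{sec:fast}.

\section{Solution when the slow player holds the marker}\label{sec:slow}
\paragraph{The strategy.}
We describe the strategy of \cite{LC} for both signs of $e$. Let $z=\theta/3$. Player I runs left until time $z$, drops the marker at $-az$, and runs right until time $\theta$, when he is at $az$. Player II runs forward until time $\theta$ and backward afterwards. Since $g(\theta)=1-az$, at time $\theta$ one agent meets player I and another finds the marker. Both have virtual distance $1$. The other two now run inwards with virtual distance $1+2b\theta=4-\theta$.

Player I turns left and meets the finder at the point $-eaz$, when the last two agents are at $\pm(2-a)$. He runs to the nearer of them, turning if $e\le0$ and going on if $e\ge0$, and then to the other. The equality case of \eqref{eq:cross} gives
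\[
t_1=\theta,\quad t_2=2+e\theta,\quad
t_3=\begin{cases}5-\theta+et_2,&e\le0,\\ 5-\theta+et_1,&e\ge0,\end{cases}
\quad t_4=8-2\theta+et_3 .
\]
For $e\le 0$ and $e\ge0$ respectively, the sum is
\begin{align}
S_{\rm slow}&=12+7e+2e^2+(e^3+e^2-e)\theta=\frac{24-e+e^3}{2-e},\label{eq:Sslow}\\
S_{\rm fast}&=12+5e+e^2\theta=\frac{24-2e-2e^2}{2-e}.\label{eq:Sfast}
\end{align}

\paragraph{The lower bound.}
Let $e\le0$ and consider any strategy pair. Name the leaders so that $s:=s_A\le s_B$. Then $1\le s\le t_1$. By \eqref{eq:one} every $c_X$ is at least $2-e\ge2$, and hence so are $w_{A'}$ and $w_{B'}$. We claim that
\begin{equation}\label{eq:slowc}
c_A+c_B\ge5-es,\qquad c_B\ge4-s .
\end{equation}
The first inequality follows from \eqref{eq:visit} with $t=s_A$ or $t=s_B$. For the second, if $u_A\le u_B$, then \eqref{eq:visit} gives $c_B\ge2+2p_A-es_B\ge2+2(1-bs)-es=4-s$. If $u_B\le u_A$, it gives $2p_B\le as-p_A\le s-1$, and $c_B\ge3-2p_B\ge4-s$.

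Since $e\le0$, inequality \eqref{eq:cross} implies $t_k\ge w_X+w_Y+et_{k-1}$ whenever $X$ and $Y$ start on opposite sides and are among the first $k$ agents met. We deduce
\begin{equation}\label{eq:chain}
t_2\ge2+et_1,\qquad t_3\ge5-s+et_2,\qquad t_4\ge w_{A'}+w_{B'}+et_3 .
\end{equation}
Indeed, the first two agents either start on opposite sides or include a follower, in which case $t_2\ge2$. The first three include $\{A,B'\}$ or $\{B,A'\}$. By \eqref{eq:slowc} we have $w_A+w_{B'}\ge1+c_B\ge5-s$. The same bound holds for $w_B+w_{A'}$ under $(\alpha)$, and under $(\beta)$ we have $w_B+w_{A'}\ge4\ge5-s$. This proves \eqref{eq:chain}. Its last two inequalities give
\begin{equation}\label{eq:slowsum}
S\ge t_1+(1+e+e^2)\,t_2+(1+e)(5-s)+w_{A'}+w_{B'} .
\end{equation}

\emph{Suppose $(\alpha)$ holds.} By \eqref{eq:slowc}, $w_{A'}+w_{B'}\ge\max(8-2s,5-es)$. Insert $t_2\ge2+et_1$ in \eqref{eq:slowsum}. The coefficient of $t_1$ becomes $(1+e)(1+e^2)\ge0$, so we may replace $t_1$ by $s$. With \eqref{eq:min} we get
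\[
S\ge7+7e+2e^2+(e^2+e^3)s+\max(8-2s,\,5-es)\ge S_{\rm slow}.
\]

\emph{Suppose $(\beta)$ holds.} The three agents $A',B,B'$ have virtual distance at least $2-e$, so $t_2\ge2-e$. Also $w_{A'}+w_{B'}\ge5-es$ by \eqref{eq:slowc}. Now \eqref{eq:slowsum} gives
\[
S\ge12+6e+e^2-e^3-2es\ge12+4e=S_{\rm slow}-\frac{e(1+e)(3+e)}{2-e}\ge S_{\rm slow}.
\]

Substituting $e=-(1-v)/(1+v)$ in \eqref{eq:Sslow} and dividing by $1+v$, we have proved the first theorem.

\begin{theorem}\label{th:slow}
Let the slow player hold the marker. For every $v\in[0,1]$ the strategy of this section is optimal, and
\[
R=\frac{24v^3+68v^2+76v+24}{(v+1)^3(v+3)} .
\]
In the original unit of time this strategy drops the marker at time $1/(v+3)$.
\end{theorem}

\section{Solution when the fast player holds the marker}\label{sec:fast}
Let $e\ge0$. We show that every strategy pair satisfies
\begin{equation}\label{eq:goal}
S\ge\min\{S_{\rm fast},\,U(1),\,U(1/a)\}.
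\end{equation}
Since $U(1)=13-4e-e^2$, we may assume that
\begin{equation}\label{eq:small}
S<13-4e .
\end{equation}
In particular $t_2<4$, because $S\ge1+3t_2$.

This time we name the leaders so that $t_A\le t_B$; thus $t_1=t_A$. By \eqref{eq:visit},
\begin{equation}\label{eq:sumc}
c_A+c_B\ge5-e\max(u_A,u_B)\ge5-et_B .
\end{equation}
For $X\in\{A,A'\}$ we also have
\begin{align}
c_B&\ge2+w_X+w_B-t_X&&\text{if }u_B\le t_X,\label{eq:early}\\
c_B&\ge2+w_X-e(t_B-t_X)&&\text{if }u_B\ge t_X.\label{eq:late}
\end{align}
Both come from the speed bound $p_B+(w_X-bt_X)\le a|t_X-u_B|$. In the first case we add $p_B\le au_B$ to get $2p_B\le t_X-w_X$, and use $c_B=w_B+2-2p_B$. In the second case we use $c_B\ge2-p_B+bu_B$ and then $u_B\le t_B$. Taking $X=A$, we find in either case
\begin{equation}\label{eq:either}
c_B\ge4-t_1-e(t_B-1).
\end{equation}

\paragraph{Case 1: the second agent met is $B$.}
Here $t_B=t_2$, and \eqref{eq:cross} gives
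\begin{equation}\label{eq:case1}
\begin{split}
t_2&\ge w_A+w_B+et_1,\\
t_3&\ge\min(w_A+w_{B'}+et_1,\ w_B+w_{A'}+et_2),\\
t_4&\ge w_{A'}+w_{B'}+et_3 .
\end{split}
\end{equation}
Under $(\alpha)$ the middle line implies $t_3\ge1+c_B+et_1$.

\emph{(1a) Suppose $(\alpha)$ holds and $u_B<t_1$.} Then $c_B\ge4-t_1$ by \eqref{eq:early}, and $c_A+c_B\ge5-et_1$ by \eqref{eq:sumc}. So \eqref{eq:case1} and \eqref{eq:min} give
\begin{align*}
S&\ge t_1+(2+et_1)+(1+e)(5-t_1+et_1)+w_{A'}+w_{B'}\\
&\ge7+5e+(e+e^2)t_1+\max(8-2t_1,\,5-et_1)\ \ge\ S_{\rm fast}.
\end{align*}

\emph{(1b) Suppose $(\alpha)$ holds and $u_B\ge t_1$.} Then $c_B\ge3+e-et_2$ by \eqref{eq:late}. As $t_2<4$, we get $t_3\ge4-2e$ and $t_4\ge2c_B+et_2\ge6-2e$. Since $t_1+t_2\ge3$, this contradicts \eqref{eq:small}.

\emph{(1c) Suppose $(\beta)$ holds.} By \eqref{eq:one}, $w_B\ge2-et_2$ and $w_{A'}\ge c_A\ge2-et_1$. The first line of \eqref{eq:case1} gives $t_2\ge(3+e)/(1+e)\ge3-2e$. In the second line, the first term is at least $5-t_1-2e$ by \eqref{eq:either} and $t_2<4$, and the other is at least $4-et_1\ge5-t_1-e$. So $t_1+t_3\ge5-2e$. The third line and \eqref{eq:sumc} give $t_4\ge5$. The sum contradicts \eqref{eq:small}.

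\paragraph{Case 2: the second agent met is $A'$.}
The order is now $A,A',B,B'$. Writing $w=w_{A'}$, we have by \eqref{eq:one} and \eqref{eq:cross}
\begin{equation}\label{eq:case2}
t_2\ge w\ge c_A,\qquad t_3\ge w+w_B+et_2,\qquad t_4\ge w+c_B+et_2 .
\end{equation}
Let $r=\min(s_A,1/a)$ and $\gamma=2-er$. Then $1\le r\le t_1$ and $1/a\le\gamma\le2$. Moreover $c_A\ge\gamma$. This is part of \eqref{eq:one} if $r=s_A$, and otherwise $p_A\le1$ gives $c_A\ge1+b/a=1/a=\gamma$. Next,
\begin{equation}\label{eq:beta}
(\beta)\quad\text{implies}\quad w+w_B+et_2\ge2+\gamma .
\end{equation}
Indeed, either $w+w_B\ge2c_A\ge2\gamma$, or $w+w_B\ge w+c_{A'}=2+2bs_{A'}$. Both bounds are at least $2+2b\gamma$, because $a\gamma\ge1$ and $s_{A'}\ge w\ge\gamma$. Adding $et_2\ge e\gamma$ gives \eqref{eq:beta}.

\emph{(2a) Suppose $(\alpha)$ holds and $u_B<t_2$.} As $w\ge c_B$, inequality \eqref{eq:early} with $X=A'$ gives $t_2\ge3$. Hence $t_B=t_3<5$ by \eqref{eq:small}. Now \eqref{eq:case2}, \eqref{eq:either} and \eqref{eq:sumc} give
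\[
t_3\ge c_B+1+3e\ge5-t_1-e,\qquad t_4\ge c_A+c_B+3e\ge5-2e .
\]
So $S\ge13-3e$, which contradicts \eqref{eq:small}.

\emph{(2b) Suppose $(\beta)$ holds and $u_B<t_2$.} By \eqref{eq:beta}, $t_3\ge2+\gamma$. Using also \eqref{eq:early} with $X=A'$, we get $t_2+t_4\ge2+w+(w+w_B+et_2)\ge4+2\gamma$. So
\[
S\ge r+6+3\gamma=12+(1-3e)r\ge U(r).
\]

\emph{(2c) Suppose $u_B\ge t_2$.} By \eqref{eq:late}, $c_B\ge2+w-e(t_3-t_2)$. Under $(\alpha)$ this forces $t_3-t_2\ge2$, and under $(\beta)$ we have \eqref{eq:beta}. Either way $t_3\ge2+\gamma$. By \eqref{eq:case2}, $t_4\ge2+2(1+e)\gamma-et_3$. So
\[
S\ge r+\gamma+(1-e)(2+\gamma)+2+2(1+e)\gamma=U(r).
\]

The function $U$ of \eqref{eq:U} is affine and $1\le r\le1/a$, so $U(r)\ge\min\{U(1),U(1/a)\}$. This proves \eqref{eq:goal}.

\paragraph{The value.}
The three numbers in \eqref{eq:goal} are attained by the strategies of Sections \ref{sec:none} and \ref{sec:slow}, and it remains to compare them. By \eqref{eq:Sfast},
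\[
\frac{S_{\rm fast}}{1+v}=\frac{24v^2+52v+20}{(v+1)^2(3v+1)}=:R_{\rm mark},
\]
and by \eqref{eq:none},
\[
R_{\rm wait}-R_{\rm move}=\frac{4v(v^2+v-1)}{(1+v)^3},\qquad
R_{\rm move}-R_{\rm mark}=\frac{4(6v^3+6v^2-5v-3)}{(1+v)^3(3v+1)} .
\]
By Descartes' rule of signs the cubic $6v^3+6v^2-5v-3$ has exactly one positive root $v^*$, and it lies between $0.805$ and $0.806$. We have proved the second theorem.

\begin{theorem}\label{th:fast}
Let the fast player hold the marker. Then
\[
R=\begin{cases}
R_{\rm wait},&0\le v\le(\sqrt5-1)/2,\\
R_{\rm move},&(\sqrt5-1)/2\le v\le v^*,\\
R_{\rm mark},&v^*\le v\le1 .
\end{cases}
\]
In the first two ranges the strategies of Section \ref{sec:none}, with $r=1/a$ and $r=1$ respectively, are optimal, and the marker is of no use. In the third range the strategy of Section \ref{sec:slow} is optimal. In the original unit of time it drops the marker at time $1/(3v+1)$.
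\end{theorem}

Without a marker we have $u_B=t_B\ge t_1$, so case (1a), the only source of the bound $S_{\rm fast}$, does not occur. With several markers held by player I, the definitions of Section \ref{sec:form} and all the lower bounds apply unchanged. This gives the following, the first part of which is the known result of \cite[Chapter 17.1]{AG03}.

\begin{corollary}
For every $v\in[0,1]$, the game without marker has $R=\min(R_{\rm wait},R_{\rm move})$. Theorems \ref{th:slow} and \ref{th:fast} remain true if the holder has any finite positive number of markers and the other player has none.
\end{corollary}

\end{document}
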